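\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\CS}{C_{\Sc}}
\newcommand{\CO}{C_{\mathrm{orth}}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\title[Second-order certificates beyond the $\Sc$-cone]
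{The $\Sc$-cone and the cost of second-order certificates beyond it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Rational $\Sc$-cones are second-order representable and invariant under
rescaling of the variables. Hence a single second-order program certifies
the non-negativity of all rescalings of any of their elements. We study
what this task costs for other functions with rational exponents. For
every non-negative exponential sum outside the $\Sc$-cone, certifying its
rescalings by factors between $e^{-R}$ and $e^R$ takes $\Omega(\log R)$
three-dimensional second-order cones. In the interior of the
non-negativity cone, a power of $\log R$ suffices, and the lower bound is
attained if the Newton polytope has dimension at most two or all
non-vertex exponents lie in its relative interior. It follows that a
rational $\Sc$-cone of exponential sums is the largest scaling-invariant,
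second-order representable set of non-negative functions with its
support. In the presence of odd terms, the largest such set is obtained
by using the $\Sc$-cone in each orthant separately.
\end{abstract}

\maketitle

\section{Introduction}

Lower bounds in polynomial and signomial optimization rest on
certificates of non-negativity, and the usefulness of a certificate
depends on the type of convex program needed to find it. Sums of squares
lead to semidefinite programs. The arithmetic-geometric inequality leads
to the SONC polynomials of Iliman and de Wolff \cite{IdW} and to the SAGE
functions of Chandrasekaran and Shah \cite{CS}.

Katth\"an, Naumann and Theobald \cite{KNT} treat the last two classes
together. For disjoint finite sets $\emptyset\ne\cA\subseteq\R^n$ and
$\cB\subseteq\N^n\setminus(2\N)^n$, they consider the space $\R[\cA,\cB]$
of functions
\[
 f(\xb)=\sum_{\alpha\in\cA}c_\alpha|\xb|^\alpha
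       +\sum_{\beta\in\cB}d_\beta\xb^\beta .
\]
The \emph{$\Sc$-cone} $\CS(\cA,\cB)$ is generated by the non-negative
functions in this space in which all terms but at most one have the form
$c_\alpha|\xb|^\alpha$ with $c_\alpha\ge0$. We understand non-negativity
on $(\R\setminus\{0\})^n$. Following work of Averkov \cite{Av} and of
Wang and Magron \cite{WM} on the SONC cone, Naumann and Theobald
\cite{NT} gave second-order representations of $\CS(\cA,\cB)$ and its
dual for all $\cA\subseteq\Q^n$.

We ask how far this result can be improved by enlarging the cone. Without
a further requirement there is no limit, since polyhedral cones already
exhaust the interior of the non-negativity cone. Such approximations,
however, are tied to the units in which the variables are measured, and
the $\Sc$-cone is not. The following definitions quantify this
difference. Here $S_+^2$ is the cone of positive semidefinite
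$2\times2$-matrices, which is isomorphic to the three-dimensional
second-order cone.

\begin{definition}
A set $K\subseteq\R^d$ has a \emph{second-order representation of size}
$N\ge1$ if, for some affine subspace $L$,
\[
 K=\{g\in\R^d:\ (g,X)\in L\text{ for some }X\in(S_+^2)^N\}.
\]
\end{definition}

Thus equations, auxiliary variables and arbitrary real coefficients are
free. A linear inequality costs one block, and a second-order cone of
dimension $k$ costs at most $k$ blocks.

\begin{definition}
For a non-negative $f\in\R[\cA,\cB]$ and $R>0$, let $N_f(R)$ be the
least size of a second-order representation of a set
$K\subseteq\R[\cA,\cB]$ which consists of non-negative functions and
contains
\[
 f(u_1x_1,\dots,u_nx_n)\quad\text{for all }u_1,\dots,u_n\in[e^{-R},e^R].
\]
If there is no such set, then $N_f(R)=\infty$.
\end{definition}

Let $\cA$ be rational and, for the moment, $\cB=\emptyset$. By \cite{NT},
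the function $N_f$ is bounded if $f$ lies in the $\Sc$-cone. We prove
that there is no other case of bounded size, and that the next possible
order of growth is $\log R$:
\begin{align*}
 N_f(R)&=\Omega(\log R) &&\text{for every non-negative $f$ outside the $\Sc$-cone},\\
 N_f(R)&=O\big((\log R)^\kappa\big) &&\text{for every $f$ in the interior of the non-negativity cone}
\end{align*}
(Theorems \ref{thm:lower} and \ref{thm:upper}). The implied constants
depend on $f$, while $\kappa$ depends only on $\cA$. We have $\kappa=1$,
so that the bounds match, if $\conv\cA$ has dimension at most two or all
non-vertex exponents lie in its relative interior. With odd terms the
same holds once the $\Sc$-cone is applied to each orthant separately
(Theorem~\ref{thm:main}). This identifies the largest scaling-invariant
second-order certificate for every rational support. As an application,
we find the exact factor by which the diagonal of positive semidefinite
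matrices must be increased before one second-order program can certify
all of them (Corollary~\ref{cor:psd}).

Earlier limitations of second-order programming go back to Fawzi
\cite{Fa}, who showed that $S_+^3$ has no second-order representation.
Averkov \cite{Av} and Saunderson \cite{Sa} extended this to many cones of
non-negative polynomials and to other building blocks. These proofs use
zero patterns. They do not apply to interior points $f$, for which
$N_f(R)$ is always finite. Lower bounds through the degree of the
boundary \cite{GPT} concern a prescribed set, whereas here $K$ may be
chosen freely.

The closest earlier idea is due to Bodirsky, Kummer and Thom \cite{BKT}.
They rescale the variables by infinitesimals and multiply the
coefficients of Hahn series by a positive definite function. This
preserves linear matrix inequalities but can destroy non-negativity, and
it yields non-representability results. Our lower bound uses the same
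kind of multiplier. The new point is to make it work over the reals,
within a range of scalings that is only exponential in the size of the
representation. Our upper bound uses the reflection technique of Ben-Tal
and Nemirovski \cite{BN} and of Kaibel and Pashkovich \cite{KP}, and
products of polygon representations as in \cite{BFMP}. We combine these
with a decomposition along the faces of the Newton polytope, whose
products are reminiscent of Handelman's \cite{Ha}.

\section{Preliminaries}

\subsection{Exponential sums and the $\Sc$-cone}
Write $E_\xi(s)=e^{\ip{\xi}{s}}$ for $\xi,s\in\R^n$. The substitution
$|x_i|=e^{s_i}$ identifies $\R[\cA,\emptyset]$ with the space of
exponential sums $f=\sum_{\alpha\in\cA}c_\alpha E_\alpha$, and we identify
$f$ with its coefficient vector. The cone $\CS(\cA):=\CS(\cA,\emptyset)$
is the SAGE cone. It is generated by the non-negative sums with at most
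one negative coefficient.

Rescalings become the translates $f^z(s):=f(s+z)$ with
$\|z\|_\infty\le R$, and $\CS(\cA)$ is translation invariant. Multiplying
all exponents by a common denominator changes $R$ by a constant factor
only. Hence any finite set of rational exponents may be assumed to be
integral.

A \emph{circuit} in $\cA$ is a pair $(A,\beta)$, where $A\subseteq\cA$ is
affinely independent and $\beta\in\cA\setminus A$ has positive barycentric
coordinates $(\lambda_\alpha)_{\alpha\in A}$. We use the following
results.

\begin{prop}[\cite{KNT}; \cite{NT} for part (3)]\label{prop:known}
\ 
\begin{enumerate}
\item The cone $\CS(\cA)$ is closed. Its dual consists of the
$v\in\R_+^\cA$ with $v_\beta\le\prod_{\alpha\in A}v_\alpha^{\lambda_\alpha}$
for all circuits $(A,\beta)$ in $\cA$.
\item $\CS(\cA,\cB)=\{(c,d):(c,-|d|)\in\CS(\cA\cup\cB)\}$.
\item If $\cA\subseteq\Q^n$, then $\CS(\cA,\cB)$ is second-order
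representable.
\end{enumerate}
\end{prop}

\subsection{Separation by convex functions}

\begin{lemma}\label{lem:sep}
If $f=\sum_{\alpha\in\cA}c_\alpha E_\alpha\notin\CS(\cA)$, then there is a
smooth function $\phi:\R^n\to\R$ with everywhere positive definite Hessian
such that $\sum_\alpha c_\alpha e^{\phi(\alpha)}<0$.
\end{lemma}

\begin{proof}
Choose $v\in\CS(\cA)^*$ with $\sum_\alpha c_\alpha v_\alpha<0$. The
all-ones vector lies in the dual cone, so we may assume $v>0$. Fix
$\beta\in\cA$ and minimize $\sum_\alpha\lambda_\alpha\ln v_\alpha$ over all
representations of $\beta$ as a convex combination of $\cA$. Some
minimizer has affinely independent support, so the minimum is
$\ln v_\beta$ by Proposition~\ref{prop:known}(1). Linear programming
duality gives an affine function $l_\beta$ with
$l_\beta(\beta)=\ln v_\beta$ and $l_\beta(\alpha)\le\ln v_\alpha$ for all
$\alpha\in\cA$. Now take
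$\phi(\xi)=\tau^{-1}\big(\|\xi\|_2^2+\ln\sum_\beta e^{\tau l_\beta(\xi)}\big)$
with $\tau$ large.
\end{proof}

\subsection{Second-order representations}
Sizes of representations are subadditive under intersections and
Minkowski sums, and they do not grow under linear images and preimages.
We also need Milnor's bound \cite{Mi}: the common zero set in $\R^k$ of
any number of polynomials of degree at most $d$ has at most
$d(2d-1)^{k-1}$ connected components.

\section{A lower bound outside the $\Sc$-cone}

\begin{thm}\label{thm:lower}
Let $\cA\subseteq\Q^n$ be finite, and let $f\notin\CS(\cA)$ be a
non-negative exponential sum supported on $\cA$. Then there is a constant
$c>0$ such that $N_f(R)\ge c\log R$ for all $R\ge1$.
\end{thm}

\begin{example}\label{ex:quartic}
With $x=e^s$, let $f_\eps=(x-1)^4+\eps(1+x^4)$ for $\eps>0$. Since
\[
 f_{1/3}=\tfrac13(3x-2)^2+\tfrac13x^2(2x-3)^2,
\]
$f_\eps$ lies in the $\Sc$-cone for $\eps\ge\frac13$, and $N_{f_\eps}$ is
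bounded. The dual vector $(9,6,4,6,9)$ takes the value $18\eps-6$ on
$f_\eps$. Hence $N_{f_\eps}(R)=\Omega(\log R)$ for $0<\eps<\frac13$.
Theorem~\ref{thm:upper} will show that this is the true order.
\end{example}

The proof forms an affine combination of finitely many translates of $f$,
with weights of both signs, which takes a negative value. If the
representation is small, we can place these translates so that the same
combination of their certificates is still positive semidefinite.

We first choose the weights. Assume $\cA\subseteq\Z^n$ and set
$b=1+\max_{\alpha\in\cA}\|\alpha\|_\infty$. Take $\phi$ from
Lemma~\ref{lem:sep}, and approximate
$t\mapsto\exp\phi(\ln t_1,\dots,\ln t_n)$ by a polynomial in the
$C^2$-norm on $[e^{-b},e^b]^n$. The coefficients of this polynomial form a
finitely supported signed measure $\mu$ on $\Z^n$. For a close enough
approximation, the function
\[
 h(\xi):=\int E_\xi\,d\mu
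\]
is positive on $[-b,b]^n$, the Hessian of $\ln h$ is positive definite
there, and $\int f\,d\mu=\sum_\alpha c_\alpha h(\alpha)<0$.

Let $\nu$ be the measure on $\Z^n$ with weights $\eps e^{-b\|s\|_1}$. Since
$f(s)=O(e^{(b-1)\|s\|_1})$, we can fix $\eps>0$ so small that
$\int f\,d\mu+\int f\,d\nu<0$. With $B_m=\{-m,\dots,m\}^n$, put
$\mu_m=\mu+\nu|_{B_{2m}}$. Then
\begin{equation}\label{eq:mum}
 \int f\,d\mu_m<0\quad\text{and}\quad\int 1\,d\mu_m\ge h(0)>0
 \qquad\text{for all }m.
\end{equation}

We say that a real function $u$ on $\Z^n$, or on a box in $\Z^n$,
\emph{oscillates} if some line parallel to a coordinate axis contains
points $s,s',s''$, in this order, with $u(s)u(s')<0$ and $u(s')u(s'')<0$.

\begin{lemma}\label{lem:exact}
Let $w:\Z^n\to\R$ satisfy $w(s)^2=O(e^{b\|s\|_1})$. Suppose that the
translates of $w$ span a space $V$ of dimension at most two, and that no
element of $V$ oscillates. Then $\int w^2\,d\mu\ge0$.
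\end{lemma}

\begin{proof}
The unit shifts $T_1,\dots,T_n$ are commuting automorphisms of $V$. An
eigenvector of $T_i$ with a negative eigenvalue would oscillate. For an
eigenvalue $re^{\mathrm i\omega}$ with $0<\omega<\pi$, the real part of a
suitable complex eigenvector would take the values $r^k\cos k\omega$,
$k\in\Z$, on a coordinate line, and it would oscillate as well. Hence all
eigenvalues are positive.

Every joint eigenvector is therefore a multiple of some $E_\xi$. All
elements of $V$ satisfy the growth condition, so $2\xi\in[-b,b]^n$. If $V$
has a basis of joint eigenvectors, then
$w=\lambda E_\xi+\lambda'E_{\xi'}$, and the convexity of $\ln h$ gives
\[
 \int w^2\,d\mu=\lambda^2h(2\xi)+2\lambda\lambda'h(\xi+\xi')
 +\lambda'^2h(2\xi')\ge0 .
\]
Otherwise $\dim V=2$ and $T_i=e^{\xi_i}(I+M_i)$ with commuting nilpotent
maps $M_i$. These have a common null vector, so $E_\xi\in V$, and all
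products $M_iM_k$ vanish. Thus $w(s)=(\lambda+\ip{\gamma}{s})E_\xi(s)$ for
some $\lambda\in\R$ and $\gamma\in\R^n$. Evaluating at $2\xi$, we get
\[
 \int w^2\,d\mu=\lambda^2h+2\lambda\,\partial_\gamma h+\partial_\gamma^2h
 =h\cdot\big((\lambda+\partial_\gamma\ln h)^2+\partial_\gamma^2\ln h\big)\ge0 .
 \qedhere
\]
\end{proof}

We need a version of this lemma which involves only finitely many points
and tolerates errors. Set
$\delta_m=\frac1m\big(\sum_{s\in B_{2m}}e^{b\|s\|_1}\big)^{-1/2}$. For a map
$p:B_{2m}\to\R^2$ and $a\in B_m$, let $\Pi_a$ be the orthogonal projector of
$\R^{B_m}$ onto the subspace
\[
 W_a=\{\,s\mapsto\ip{u}{p(a+s)}\ :\ u\in\R^2\,\}.
\]

\begin{definition}
The map $p$ is \emph{$m$-regular} if none of the functions $\ip{u}{p}$
oscillates on $B_{2m}$, and $\|\Pi_a-\Pi_0\|\le\delta_m$ in the operator
norm for all $a\in B_m$.
\end{definition}

\begin{lemma}\label{lem:stable}
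There is an $m\ge1$ such that $\mu$ is supported in $B_{2m}$ and every
$m$-regular map $p$ satisfies $\int pp^T\,d\mu_m\succeq0$.
\end{lemma}

\begin{proof}
Otherwise, for every large $m$ there are an $m$-regular map $p_m$ and a
function $w_m=\ip{u_m}{p_m}$ with $\int w_m^2\,d\mu_m<0$. The function
$w_m$ cannot vanish on the whole support of $\mu$, and we normalize the
maximum of $|w_m|$ on this finite set to be $1$. Then
\[
 \int_{B_{2m}}w_m^2\,d\nu<-\int w_m^2\,d\mu\le|\mu|(\Z^n).
\]
Hence $w_m(s)^2\le Ce^{b\|s\|_1}$ on $B_{2m}$, with $C$ independent of
$m$. A subsequence converges pointwise to a function $w\ne0$ on $\Z^n$
with the same bound. By Fatou's lemma,
\begin{equation}\label{eq:neg}
 \int w^2\,d\mu\le-\int w^2\,d\nu<0 .
\end{equation}

Fix $a\in\Z^n$. For large $m$, the restriction of $w_m(a+\cdot)$ to $B_m$
lies in the space $W_a$ of $p_m$, and its Euclidean norm is at most
$\sqrt C/(m\delta_m)$. By regularity, its distance from the space $W_0$ of
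$p_m$ is at most $\sqrt C/m$. Therefore every element of the span $V$ of
the translates of $w$ is a pointwise limit of functions
$\ip{u'_m}{p_m}$ along the subsequence. Since oscillation is defined by
strict inequalities, no element of $V$ oscillates. Moreover, every
$3\times3$-matrix of values of three elements of $V$ is a limit of
singular matrices, so $\dim V\le2$. Now Lemma~\ref{lem:exact}
contradicts~\eqref{eq:neg}.
\end{proof}

Fix this $m$. It depends only on $f$, as do all constants $C,C_1,C_2$
below. Let $K$ have a representation of size $N$, and write its subspace
as $L=\{(g,X):\Phi g+\Psi X=d\}$. To select certificates in a controlled
way, let $\eta>0$, and for $z\in\R^n$ let $X^\eta(z)$ be the unique
minimizer of
\begin{equation}\label{eq:pen}
 J(X)=\|\Phi f^z+\Psi X-d\|^2+\eta\|X\|^2\qquad\text{over }X\in(S_+^2)^N .
\end{equation}
We use the trace inner product on the blocks. Let $Y_j(z)$ be the positive
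semidefinite square root of the $j$-th block of $X^\eta(z)$. The columns of
$Y_1,\dots,Y_N$ form $2N$ maps $p:\R^n\to\R^2$, which we call the
\emph{column maps}.

\begin{lemma}\label{lem:count}
There is a constant $C$ with the following property. If $R\ge2^{CN}$, then
for every $\eta>0$ there is a $z\in\Z^n$ with
$z+B_{2m}\subseteq[-R,R]^n$ such that $p(z+\cdot)$ is $m$-regular for all
column maps $p$.
\end{lemma}

\begin{proof}
Partition the compact set of orthogonal projectors of $\R^{B_m}$ into
finitely many semialgebraic cells of diameter at most $\delta_m$. For a
column map $p=(p_1,p_2)$, define the \emph{color} of $z\in\R^n$ as the list
of
\begin{itemize}
\item the signs of $p_1(z)$, $p_2(z)$ and $\det(p(z),p(z+e_i))$ for
$i=1,\dots,n$, and
\item the cell containing the projector onto
$\{s\mapsto\ip{u}{p(z+s)}:u\in\R^2\}\subseteq\R^{B_m}$.
\end{itemize}

Suppose that all points of $z+B_{2m}$ have the same color. The condition
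on the projectors then holds for $p(z+\cdot)$. If $p_1$ vanishes on the
box, then each $\ip{u}{p}$ has constant sign. Otherwise $p_1$ has a
constant non-zero sign, and the signs of the determinants show that
$p_2/p_1$ is monotone along each coordinate line in the box. In both cases
no function $\ip{u}{p}$ oscillates. Hence $p(z+\cdot)$ is $m$-regular.

Next we bound the number of color changes along a line $z+te_i$, $t\in\R$.
Since $(S_+^2)^N$ is self-dual, the minimizer of \eqref{eq:pen} is
characterized by
\[
 X\in(S_+^2)^N,\qquad\nabla J(X)\in(S_+^2)^N,\qquad\ip{X}{\nabla J(X)}=0 .
\]
Take as unknowns $\tau=e^t$, its inverse, and the entries of the matrices
$Y_j(z+te_i+s)$ for $j\le N$ and $s\in B_m$. The coefficients of
$f^{z+te_i+s}$ are polynomials of degree less than $b$ in $\tau$ and its
inverse. So these $O(N)$ unknowns are determined by $t$ through $O(N)$
polynomial equations and inequalities of bounded degree. Having a
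prescribed color is a fixed semialgebraic condition on $2|B_m|$ of them.

Split this condition into conjunctions. Replace each inequality $q\ge0$
by $q=y^2$, and each inequality $q>0$ by $qy^2=1$, with a new variable $y$.
The set of $t$ with a prescribed color then becomes a continuous image of
a bounded number of real algebraic sets, each defined in $O(N)$ variables
by polynomials of bounded degree. By Milnor's bound, the line splits into
at most $2^{C_1N}$ intervals of constant color.

Put $r=\lfloor R\rfloor$. In the grid graph on $B_r$, at most
$2N\,n(2r+1)^{n-1}2^{C_1N}$ edges have endpoints of different colors for
some column map. Each edge lies in at most $|B_{2m}|$ boxes $z+B_{2m}$. So
at most $2^{C_2N}r^{n-1}$ boxes contain such an edge. If $r\ge4m$, then
$B_r$ contains at least $r^n$ boxes. For $R\ge2^{CN}$ with $C$ large, one
of them has constant color for all column maps.
\end{proof}

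\begin{proof}[Proof of Theorem \ref{thm:lower}]
Suppose that $K$ consists of non-negative functions, contains $f^z$ for
$\|z\|_\infty\le R$, and has a representation of size $N$ with
$R\ge2^{CN}$. The box $[-R,R]^n$ contains finitely many integer points.
Hence one point $z$ satisfies the conclusion of Lemma~\ref{lem:count} for
a whole sequence $\eta\to0$. Each block of $X^\eta$ is the sum of $pp^T$
over two column maps, so Lemma~\ref{lem:stable} gives
\begin{equation}\label{eq:avg}
 \int X^\eta(z+s)\,d\mu_m(s)\in(S_+^2)^N .
\end{equation}

For each $s\in B_{2m}$ there is an $X^0\in(S_+^2)^N$ with
$(f^{z+s},X^0)\in L$. Comparing with $X^0$ in \eqref{eq:pen} shows that
$\|X^\eta(z+s)\|\le\|X^0\|$ and that the first summand of $J$ at
$X^\eta(z+s)$ is at most $\eta\|X^0\|^2$. Along a subsequence, therefore,
$X^\eta(z+s)$ converges for all $s\in B_{2m}$, and the limits $X(s)$
satisfy $(f^{z+s},X(s))\in L$.

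Let $M=\int1\,d\mu_m>0$. The affine combination
\[
 (g,X)=\frac1M\int\big(f^{z+s},X(s)\big)\,d\mu_m(s)
\]
lies in $L$, and $X\in(S_+^2)^N$ by \eqref{eq:avg}. Thus $g\in K$. But
$g(-z)=\frac1M\int f\,d\mu_m<0$ by \eqref{eq:mum}, a contradiction. Hence
$R<2^{CN}$.
\end{proof}

\section{An upper bound in the interior of the non-negativity cone}

Let $\cA\subseteq\Q^n$ be finite and $P=\conv\cA$. Set $\kappa(\cA)=1$ if
every point of $\cA$ is a vertex of $P$ or lies in the relative interior
of $P$. Otherwise set $\kappa(\cA)=\Delta-1$, where $\Delta$ is the largest
number of edges at a vertex of $P$. In particular, $\kappa(\cA)=1$ whenever
$\dim P\le2$.

\begin{thm}\label{thm:upper}
If $f$ lies in the interior of the cone of non-negative exponential sums
supported on $\cA$, then $N_f(R)=O\big((\log R)^{\kappa(\cA)}\big)$ as
$R\to\infty$.
\end{thm}

We may assume $\dim P\ge1$, and we write $\kappa=\kappa(\cA)$. The idea is
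to certify non-negativity on a coarse lattice first. There, binomials of
the form $1-E_\eta$ are close to quadratics in $E_\eta$ which are
non-negative on the lattice. We therefore begin by writing non-negative
sums in terms of such binomials.

\begin{definition}
A \emph{pattern} is a tuple $(\xi;\eta_0,\dots,\eta_k)$ of rational vectors
with $0\le k\le\kappa$ such that all its \emph{points}
$\xi+\sum_{i=0}^ka_i\eta_i$, $a\in\{0,1,2\}^{k+1}$, lie in $P$. Its
\emph{products} are the functions
\[
 E_\xi\cdot\rho(E_{\eta_0})\prod_{i=1}^k(1-E_{\eta_i}),
\]
where $\rho$ is a polynomial of degree at most two that is non-negative on
$\R$.
\end{definition}

Products need not be non-negative. The choice $\eta_0=0$, $\rho=1$ omits
the factor $\rho(E_{\eta_0})$.

\begin{lemma}\label{lem:faces}
There is a finite family of patterns such that every non-negative
exponential sum $g$ supported on $\cA$ is a sum of products of these
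patterns.
\end{lemma}

\begin{proof}
For a non-empty face $F$ of $P$, let $[g]_F$ be the sum of the coefficients
of $g$ with exponents in $F$. If $F$ is the set where $\ip{u}{\cdot}$
attains its maximum $M$ on $P$, then
$[g]_F=\lim_{t\to\infty}e^{-tM}g(tu)\ge0$. Fix a rational point $\beta_F$
in the relative interior of each face $F$.

We construct a sum of products $g'$ with $[g']_G=[g]_G$ for all faces $G$.
If all non-vertices of $\cA$ lie in the relative interior of $P$, take
\[
 g'=[g]_P\,E_{\beta_P}+\sum_{\omega\text{ vertex of }P}
 [g]_{\{\omega\}}\,E_\omega\big(1-E_{(\beta_P-\omega)/2}\big).
\]
In the remaining case, put $I_P=E_{\beta_P}$. For a proper face $F$, choose
a vertex of $F$, and let $\omega_0,\dots,\omega_k$ be its neighbors in the
graph of $P$ which lie outside $F$. Then $0\le k\le\Delta-1$. Put
$\eta_i=(\omega_i-\beta_F)/(2\Delta+1)$ and
\[
 I_F=E_{\beta_F}(1-E_{\eta_0})^2\prod_{i=1}^k(1-E_{\eta_i}).
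\]
Each point $\beta_F+\sum_ia_i\eta_i$ is a convex combination of $\beta_F$
and the $\omega_i$ with positive weight on $\beta_F$. It lies in a face $G$
exactly if $F\subseteq G$ and $\omega_i\in G$ whenever $a_i>0$. Expanding
$I_F$, we see that $[I_F]_G=1$ if $G$ contains $F$ but none of the
$\omega_i$, and $[I_F]_G=0$ otherwise. Every face $G\supsetneq F$ contains
some $\omega_i$. Thus $[I_F]_G$ is $1$ for $G=F$ and $0$ for $G\ne F$, and
we can take $g'=\sum_F[g]_FI_F$.

In both cases $g-g'$ is supported on a finite rational set that is
independent of $g$. By induction on the dimension, its coefficients sum to
zero over the relative interior of each face. Hence $g-g'$ is a
non-negative combination of differences $E_\xi-E_{\xi'}$, where $\xi$ and
$\xi'$ belong to this finite set and to the relative interior of the same
face. Choose $q\in\N$ so large that $\eta=(\xi'-\xi)/q$ satisfies
$\xi'+\eta\in P$. Then
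$E_\xi-E_{\xi'}=\sum_{i=0}^{q-1}E_{\xi+i\eta}(1-E_\eta)$ is a sum of
products with $k=1$.
\end{proof}

Fix such a family. Let $\cE$ be the union of $\cA$ and the points of its
patterns, and let $\cH$ be the set of all vectors $\eta_i$, $i\ge1$, that
occur in them. After rescaling, $\cE$ and $\cH$ are integral. For a mesh
$\ell>0$ and $t\in\R$, define the quadratic polynomial
\[
 r_t(W)=(1-e^{-t}W)(1-e^{-t-\ell}W).
\]
If $j\in\Z$, then $r_{j\ell}$ is non-negative on $e^{\ell\Z}$, because its
roots are consecutive elements of this set. Let $D_T$ be the cone
generated by $\CS(\cE)$ and the functions
\begin{equation}\label{eq:gens}
 E_\xi\cdot\rho(E_{\eta_0})\prod_{i=1}^kr_{j_i\ell}(E_{\eta_i}),
 \qquad j_i\in\Z,\ |j_i|\le T,
\end{equation}
for all patterns of the family and all $\rho$ as above.

\begin{lemma}\label{lem:reflect}
For every integer $T\ge2$ there is a cone $D'_T\supseteq D_T$ of
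exponential sums supported on $\cE$ which are non-negative on $\ell\Z^n$,
with a second-order representation of size $O((\log T)^\kappa)$.
\end{lemma}

\begin{proof}
Write quadratics as $p=p_0+p_1W+p_2W^2$, and let $\Gamma_i$ be the cone
generated by the $r_{j\ell}$ with $0\le j<2^i$. For $i\ge1$ and
$c=e^{2^i\ell}$, consider the reflection
\[
 p\mapsto\bar p=c^{-1}W^2p(c/W)=p+(p_2-p_0/c)(c-W^2).
\]
It sends $r_{j\ell}$ to a positive multiple of $r_{(2^i-1-j)\ell}$, and
$p_2-p_0/c\ge0$ on $\Gamma_{i-1}$. Therefore
\[
 \Gamma_i=\{\,p+\theta(c-W^2):\ p\in\Gamma_{i-1},\ 0\le\theta\le p_2-p_0/c\,\}.
\]
Indeed, the right-hand side is a convex cone, and it is the union of the
segments $[p,\bar p]$ with $p\in\Gamma_{i-1}$. Each step adds two
non-negative variables, namely $\theta$ and its slack.

Take $i$ minimal with $2^i>2T$ and substitute $e^{T\ell}W$ for $W$. We
obtain a cone $\Gamma=\pi(U\cap\R_+^q)$, with a linear map $\pi$, a linear
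subspace $U$ and $q=2i+1$. It contains $r_{j\ell}$ for $|j|\le T$, and its
elements are non-negative on $e^{\ell\Z}$.

Now fix a pattern, and identify a symmetric $2\times2$-matrix $Z$ with the
quadratic $(1,W_0)Z(1,W_0)^T$. Consider the arrays in
$\operatorname{Sym}_2\otimes U^{\otimes k}$ all of whose $q^k$ matrix
entries are positive semidefinite. Applying
$\mathrm{id}\otimes\pi^{\otimes k}$ gives a cone of polynomials in
$W_0,\dots,W_k$ with a representation of size $q^k$. It contains all
products $\rho(W_0)\prod_ir_{j_i\ell}(W_i)$ with $|j_i|\le T$.

For $W\in e^{\ell\Z}$, the functional $u\mapsto\pi(u)(W)$ is non-negative
on $U\cap\R_+^q$. By Farkas' lemma, it agrees on $U$ with a functional
having non-negative coefficients. So the value of any of our polynomials
at $W_0\in\R$ and $W_1,\dots,W_k\in e^{\ell\Z}$ is a non-negative
combination of numbers $(1,W_0)Z(1,W_0)^T$ with $Z\succeq0$.

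Substitute $W_i=E_{\eta_i}$ and multiply by $E_\xi$. The resulting cone
contains the functions \eqref{eq:gens} of the pattern, and its elements are
non-negative on $\ell\Z^n$. Let $D'_T$ be the sum of these cones and of
$\CS(\cE)$, which has a representation independent of $T$ by
Proposition~\ref{prop:known}(3).
\end{proof}

Let $\Sigma$ be the sum of the $E_\omega$ over the vertices $\omega$ of $P$.
For $\xi\in\cE$, the sums $\Sigma\pm E_\xi$ are non-negative and have at
most one negative coefficient. Hence $\Sigma$ is an interior point of
$\CS(\cE)$. Put $H=\max_{\eta\in\cH}\|\eta\|_1$.

\begin{lemma}\label{lem:lattice}
Let $g$ be non-negative and supported on $\cA$, and let $\eps>0$. There is
a mesh $\ell>0$ such that $(g+\eps\Sigma)^z\in D_T$ for all $z\in\R^n$ and
all $T\ge1+H\|z\|_\infty/\ell$.
\end{lemma}

\begin{proof}
Given $\ell$ and $z$, call $t$ \emph{admissible} for $\eta\in\cH$ if
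$|t|\le\ell$ and $t\equiv\ip{\eta}{z}$ modulo $\ell$. In this case the
translate $r_t(E_\eta)^z=r_{t-\ip{\eta}{z}}(E_\eta)$ equals
$r_{j\ell}(E_\eta)$ for an integer $j$ with
$|j|\le1+H\|z\|_\infty/\ell$. So it suffices to find $\ell$ such that, for
every $z$, the function $g+\eps\Sigma$ is a sum of an element of
$\CS(\cE)$ and of functions
\begin{equation}\label{eq:adm}
 E_\xi\cdot\rho(E_{\eta_0})\prod_{i=1}^kr_{t_i}(E_{\eta_i})
 \qquad\text{with $t_i$ admissible for $\eta_i$.}
\end{equation}

Suppose that this fails for a sequence $\ell\to\infty$ and points
$z_\ell$. Let $t_\ell(\eta)\in(-\ell/2,\ell/2]$ be congruent to
$\ip{\eta}{z_\ell}$. After passing to a subsequence, $t_\ell(\eta)$ has a
limit $t(\eta)\in[-\infty,\infty]$ for every $\eta\in\cH$. Let $\cH_0$ be
the set of $\eta$ with a finite limit. For any integer relation
$\sum_{\eta\in\cH_0}a_\eta\eta=0$, the numbers $\sum a_\eta t_\ell(\eta)$
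are bounded and lie in $\ell\Z$, so they eventually vanish. Hence there is
a $y\in\R^n$ with $t(\eta)=\ip{\eta}{y}$ for all $\eta\in\cH_0$.

We claim that, for every $\eta\in\cH$, the polynomial
$1-e^{-\ip{\eta}{y}}W$ is a coefficientwise limit of non-negative
combinations $R_{\ell,\eta}$ of polynomials $r_t$ with admissible $t$. For
$\eta\in\cH_0$, take $R_{\ell,\eta}=r_{t_\ell(\eta)}$. For
$\eta\notin\cH_0$ and large $\ell$, there are admissible values $t^-<0$ and
$t^+=t^-+\ell>0$, and they tend to $-\infty$ and $+\infty$. Then
\[
 r_{t^+}\to1\qquad\text{and}\qquad
 e^{t^-}r_{t^-}=(e^{t^-}-W)(1-e^{-t^+}W)\to-W,
\]
which proves the claim.

Apply Lemma~\ref{lem:faces} to $g^y$ and translate back. This writes $g$ as
a finite sum of functions
\[
 E_\xi\cdot\rho(E_{\eta_0})\prod_{i=1}^k
 \big(1-e^{-\ip{\eta_i}{y}}E_{\eta_i}\big).
\]
Replace each of the last $k$ factors by $R_{\ell,\eta_i}(E_{\eta_i})$. We
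obtain a sum $g_\ell$ of functions \eqref{eq:adm}. It is supported on
$\cE$, and $g_\ell\to g$ coefficientwise. For large $\ell$, the remainder
$\eps\Sigma+g-g_\ell$ lies in $\CS(\cE)$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Choose $\eps>0$ such that $g=f-2\eps\Sigma$ is non-negative, and take
$\ell$ from Lemma~\ref{lem:lattice}. Choose $\delta\in(0,1)$ so small that
$\eps\Sigma+\tilde f-f\in\CS(\cE)$ whenever $\tilde f$ arises from $f$ by
multiplying each coefficient by $1+\delta$ or $1-\delta$. For all such
$\tilde f$, Lemma~\ref{lem:lattice} gives
\begin{equation}\label{eq:pert}
 \tilde f^{\,z}=(g+\eps\Sigma)^z+(\eps\Sigma+\tilde f-f)^z\in D_T
 \qquad\text{if }T\ge1+H\|z\|_\infty/\ell .
\end{equation}

The compact set $\{(E_\alpha(y))_{\alpha\in\cA}:y\in[0,\ell]^n\}$ is
covered by finitely many boxes
\[
 \prod_{\alpha\in\cA}\big[(1-\delta)E_\alpha(y'),\,(1+\delta)E_\alpha(y')\big],
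 \qquad y'\in[0,\ell]^n .
\]
Let $\mathcal V$ be the set of their vertices. It does not depend on $R$.
With $T=2+\lceil H(R+\ell)/\ell\rceil$, define
\[
 K=\Big\{\sum_{\alpha\in\cA}a_\alpha E_\alpha\ :\
 \sum_{\alpha\in\cA}a_\alpha v_\alpha E_\alpha\in D'_T
 \text{ for all }v\in\mathcal V\Big\}.
\]
By Lemma~\ref{lem:reflect}, $K$ has a representation of size
$O((\log R)^\kappa)$.

Every $s\in\R^n$ is of the form $y+s'$ with $y\in[0,\ell]^n$ and
$s'\in\ell\Z^n$. The value $\sum_\alpha a_\alpha E_\alpha(s)$ is then a
convex combination of the numbers
$\sum_\alpha a_\alpha v_\alpha E_\alpha(s')$ with $v\in\mathcal V$. Hence
all elements of $K$ are non-negative. Finally, let $\|z\|_\infty\le R$.
Multiplying the coefficients of $f^z$ by those of some $v\in\mathcal V$
gives a function $\tilde f^{\,z+y'}$ with $y'\in[0,\ell]^n$. It lies in
$D_T$ by \eqref{eq:pert}. Thus $f^z\in K$.
\end{proof}

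\section{Odd terms and the largest scaling-invariant certificate}

Now let $\cA\subseteq\Q^n$ and let $\cB$ be arbitrary. For
$f\in\R[\cA,\cB]$ and $\sigma\in\{\pm1\}^n$, the function
$f_\sigma(s)=f(\sigma_1e^{s_1},\dots,\sigma_ne^{s_n})$ is an exponential
sum supported on $\cA\cup\cB$, with coefficients $c_\alpha$ and
$\sigma^\beta d_\beta$. Define
\[
 \CO(\cA,\cB)=\{f\in\R[\cA,\cB]:\ f_\sigma\in\CS(\cA\cup\cB)
 \text{ for all }\sigma\in\{\pm1\}^n\}.
\]
This is the certificate obtained by branching on the signs of all
variables, as in the algorithms of Seidler \cite{Se}. It consists of
non-negative functions and is invariant under positive rescalings. By
Proposition~\ref{prop:known}, it is second-order representable and
contains $\CS(\cA,\cB)$.

If the elements of $\cB$ are linearly independent modulo $2$, then some
$\sigma$ satisfies $\sigma^\beta d_\beta=-|d_\beta|$ for all
$\beta\in\cB$. In that case $\CO(\cA,\cB)=\CS(\cA,\cB)$.

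\begin{thm}\label{thm:main}
Let $\cA\subseteq\Q^n$, and let $f\in\R[\cA,\cB]$ be non-negative.
\begin{enumerate}
\item If $f\in\CO(\cA,\cB)$, then $N_f$ is bounded. Otherwise
$N_f(R)=\Omega(\log R)$.
\item If $f$ lies in the interior of the cone of non-negative functions in
$\R[\cA,\cB]$, then $N_f(R)=O\big((\log R)^{\kappa(\cA\cup\cB)}\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
For $f\in\CO(\cA,\cB)$, take $K=\CO(\cA,\cB)$. Each map $f\mapsto f_\sigma$
is a linear isomorphism which preserves non-negativity and turns
rescalings into translations. Taking images, or intersections of
preimages, we get
\[
 \max_\sigma N_{f_\sigma}(R)\le N_f(R)\le\sum_\sigma N_{f_\sigma}(R).
\]
If $f$ is an interior point, then so is every $f_\sigma$. The remaining
claims follow from Theorems \ref{thm:lower} and \ref{thm:upper}.
\end{proof}

\begin{cor}\label{cor:max}
Let $\cA\subseteq\Q^n$. Among the second-order representable sets of
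non-negative functions in $\R[\cA,\cB]$ which are invariant under positive
rescalings of the variables, $\CO(\cA,\cB)$ is the largest. If $\cB$ is
empty or linearly independent modulo $2$, the largest such set is the
$\Sc$-cone itself.
\end{cor}

\begin{proof}
Every element $f$ of such a set has bounded $N_f$.
\end{proof}

For quadratic forms, the theorem strengthens the non-representability of
$S_+^3$ from \cite{Fa} to a sharp threshold for approximations of any
size. For a symmetric matrix $X$, let $X^{[\theta]}$ be the matrix
obtained by multiplying its diagonal by $\theta$.

\begin{cor}\label{cor:psd}
Let $n\ge2$ and $\theta\ge1$. There is a second-order representable set
$K$ with
\[
 \{X^{[\theta]}:X\in S_+^n\}\subseteq K\subseteq S_+^n
\]
if and only if $\theta\ge\sqrt{\lfloor n^2/4\rfloor}$.
\end{cor}

\begin{proof}
Regard matrices as quadratic forms, with $\cA=\{2e_i\}$ and
$\cB=\{e_i+e_j:i<j\}$. The set on the left is invariant under rescalings
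and sign changes of the variables. By Theorem~\ref{thm:main}, $K$ exists if
and only if the exponential sum of $X^{[\theta]}$ on the positive orthant
lies in $\CS(\cA\cup\cB)$ for every $X\succeq0$.

The only circuits in $\cA\cup\cB$ are $(\{2e_i,2e_j\},e_i+e_j)$. By
Proposition~\ref{prop:known}(1), the condition says that
$\theta\sum_iX_{ii}v_{ii}+\sum_{i\ne j}X_{ij}v_{ij}\ge0$ whenever
$v_{ii}\ge0$ and $0\le v_{ij}=v_{ji}\le\sqrt{v_{ii}v_{jj}}$. Minimizing over
the $v_{ij}$ and absorbing the factors $\sqrt{v_{ii}}$ into $X$, we arrive
at
\[
 \sum_{i\ne j}\max(-X_{ij},0)\le\theta\,\tr X\qquad\text{for all }X\succeq0 .
\]
The left-hand side is subadditive, so it suffices to consider $X=uu^T$.
Suppose that the positive part $u_+$ of $u$ has $p$ non-zero entries and
the negative part $u_-$ has $q$. Then the left-hand side equals
\[
 2\|u_+\|_1\|u_-\|_1\le2\sqrt{pq}\,\|u_+\|_2\|u_-\|_2\le\sqrt{pq}\,\|u\|_2^2 .
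\]
Equality holds if the entries of $u$ are $p^{-1/2}$ and $-q^{-1/2}$. The
maximum of $pq$ subject to $p+q\le n$ is $\lfloor n^2/4\rfloor$.
\end{proof}

\begin{example}
The form $f=\theta(x_1^2+x_2^2+x_3^2)+2(x_1x_2+x_1x_3+x_2x_3)$ is positive
definite for $\theta>1$, and it lies in the $\Sc$-cone only for
$\theta\ge2$. By Corollary~\ref{cor:psd}, $N_f$ is bounded already for
$\theta\ge\sqrt2$. For $1<\theta<\sqrt2$, take $\sigma=(1,1,-1)$ and the
dual vector
\[
 (v_{11},v_{22},v_{33},v_{12},v_{13},v_{23})=(1,1,2,0,\sqrt2,\sqrt2).
\]
Its value on $f_\sigma$ is $4\theta-4\sqrt2<0$. The Newton polytope is a
triangle, so $N_f(R)=\Theta(\log R)$ in this range.
\end{example}

\section{Conclusion and open questions}

For rational exponents, the representability theorem of \cite{NT} extends
to exactly one largest scaling-invariant cone of non-negative functions,
namely the $\Sc$-cone applied orthant by orthant. Every other non-negative
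function requires a number of second-order cones that grows at least like
the logarithm of the range $R$. For interior points, this order is exact
whenever $\kappa=1$.

For $\kappa>1$ our bounds do not match, and we do not know whether some
interior point needs more than $O(\log R)$ cones. We have also proved no
upper bound on the boundary of the non-negativity cone outside $\CO$.
Finally, our constants come from compactness arguments. It would be useful
to express them through the distances of $f$ from $\CO$ and from that
boundary.

\end{document}
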